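# Safe but Dominated: A Sharp Momentum Threshold for Constraint-Rectified Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CR-MOPO algorithm of Gu et al. alternates natural policy gradient steps on adaptively weighted objectives with steps that repair violated constraints. Its $O(T^{-1/2})$ guarantee compares the output with one safe policy fixed in advance. We study when this can be strengthened to weak Pareto optimality, for tabular softmax policies, exact evaluation, and the scalar-weight update used in the original analysis. The answer depends on the momentum $\alpha_\tau$ applied to the weights. If $\tau(1-\alpha_\tau)\to0$, then under the original tuning the expected safe Pareto gap is at most $o(1)$ for every weight rule. If $\liminf\tau(1-\alpha_\tau)>0$, then every continuous, scale-invariant, nonconstant rule based on the Gram matrix of the gradients fails: for some fixed strictly feasible problem and initial policy, all late accepted iterates are dominated by a fixed margin. For the conflict-averse weights of CR-MOPO and $1-\alpha_\tau=c/\tau$, three states, two actions and one constraint suffice to keep the expected gap positive. For these weights, two objectives, uniform initialization and $1-\alpha_\tau=c\tau^{-q}$ with $0<c<1<q\le3/2$, the worst-case error under the original tuning is $\Theta(T^{-(q-1)/(4-2q)})$.

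## 1 Introduction

Constrained multi-objective reinforcement learning (CMORL) seeks a safe policy that no other safe policy beats in every objective. Gu et al. [1] proposed Constraint-Rectified Multi-Objective Policy Optimization (CR-MOPO) for this task. When a constraint is violated, the method takes a natural policy gradient (NPG) step that lowers its cost. Otherwise it computes conflict-averse weights, smooths them with a momentum coefficient $\alpha_\tau$, and takes an NPG step on the weighted objective. It outputs a random iterate among those that passed the safety test.

Theorem 5.2 of [1] bounds $\mathbb E\min_i(f_i(\pi^*)-f_i(\pi_{\rm out}))$ by $O(T^{-1/2})$ for a fixed safe policy $\pi^*$, and this is interpreted as convergence to a safe Pareto optimal policy. Pareto optimality, however, allows $\pi^*$ to depend on the output. When the weights move, different iterates can be dominated by different policies. This leads to our question:

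**How fast may the weights move if the output is to approach the safe Pareto frontier?**

We answer it under exact evaluation, for the update analyzed in [1]. Our contributions are as follows.

1. **A sharp threshold.** The condition $1-\alpha_\tau=o(1/\tau)$ suffices for every weight rule. If $1-\alpha_\tau=\Omega(1/\tau)$, every adaptive Gram rule (Definition 4.1) fails on a fixed five-state instance.
2. **A small example at the threshold.** For the conflict-averse weights of [1] and $1-\alpha_\tau=c/\tau$, a three-state instance with one constraint fails. For small $c$, this schedule satisfies the momentum condition of [1].
3. **The exact rate below the threshold.** For those weights, two objectives and $1-\alpha_\tau=c\tau^{-q}$ with $0<c<1<q<2$, we prove matching upper and lower bounds. Under the original tuning, the rate $T^{-1/2}$ holds for the Pareto gap exactly when $q\ge3/2$.

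Our examples do not contradict the fixed-comparator inequality of [1]. They show that the Pareto conclusion needs a stronger hypothesis.

## 2 Related Work

**Safe multi-objective learning.** Constraint rectification comes from CRPO [2], which has one objective and hence one comparator. Kim et al. [3] prove convergence to a constrained Pareto optimal policy for a different aggregation method, comparing with an optimal policy for the limit of the weights. Other algorithms optimize a prescribed scalarization [4] or address safety during online learning [5]. We know of no earlier threshold or matching lower bound for weight momentum under rectification.

**Gradient manipulation.** MGDA [6], PCGrad [7], CAGrad [8] and Nash-MTL [9] compute weights from inner products of gradients. Without constraints, suitable rules of this kind reach Pareto stationarity [10] or, under convexity, the Pareto front [11]. Zhou et al. [12] introduced the weight momentum used in [1] to reduce the bias of stochastic weights.

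**Techniques.** Our gap is the standard merit function of multi-objective optimization [13]. Our upper bound combines the argument of [1, 2] with the regret analysis of [14] and a comparison between nearby weights. The main work is in the lower bounds. Cycles of geometrically growing length go back to Shapley's example for fictitious play [15], and Letcher [16] proves an impossibility theorem for a class of methods in differentiable games. Lemma A.3 is an approximate form of Skorokhod's reflection formula.

## 3 Preliminaries and Problem Formulation

Consider a finite MDP with discount $\gamma\in(0,1)$, initial distribution $\rho$, rewards $r_1,\dots,r_m$ and costs $r_{m+1},\dots,r_{m+p}$. Action sets may depend on the state. Rewards and costs lie in $[-1,1]$, and a constant shift gives the nonnegative convention of [1]. Let $Q_i^\pi$ be the usual discounted action-value function, and set
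$$f_i(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr_i(s_t,a_t),\qquad \boldsymbol F=(f_1,\dots,f_m)^\top.$$
The safe set $\Pi_{\rm safe}=\{\pi:f_j(\pi)\le d_j\text{ for all }j>m\}$ is assumed nonempty. The problem is *strictly feasible with margin* $\zeta\in(0,1]$ if some policy has $f_j\le d_j-\zeta$ for all $j>m$. An *instance* is such a problem together with an initial softmax policy $\pi_0$. We write $S_m$ for the probability simplex.

**Definition 3.1 (Safe Pareto gap).**
$$\operatorname{Gap}(\pi)=\max_{\pi'\in\Pi_{\rm safe}}\ \min_{i\le m}\big(f_i(\pi')-f_i(\pi)\big).$$

A safe policy has gap zero exactly when it is weakly Pareto optimal in $\Pi_{\rm safe}$. As with the criteria of [1, 2], the gap of an unsafe policy may be negative.

## 4 CR-MOPO with Weight Momentum

### 4.1 The update

Let $\pi_w(a|s)\propto\exp w(s,a)$. Fix a step size $\eta>0$, a tolerance $\beta\ge0$ and a schedule $\kappa_\tau=1-\alpha_\tau\in[0,1]$. Start with $\tau=0$ and $\hat\lambda_0=\mathbf 1/m$. Each of $T$ iterations performs one of two steps.

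- **Rectification.** If $f_j(\pi_w)>d_j+\beta$ for some $j>m$, choose any such $j$ and set $w\leftarrow w-\eta Q_j^{\pi_w}$.
- **Improvement.** Otherwise accept $\pi^{(\tau)}=\pi_w$, increase $\tau$ by one, compute weights $\lambda_\tau\in S_m$, and set
$$\hat\lambda_\tau=\hat\lambda_{\tau-1}+\kappa_\tau(\lambda_\tau-\hat\lambda_{\tau-1}),\qquad w\leftarrow w+\eta\sum_{i\le m}\hat\lambda_{\tau,i}Q_i^{\pi_w}.$$

The output is uniform among the accepted iterates $\pi^{(0)},\dots,\pi^{(n-1)}$. All expectations refer to this choice.

This is the update in the proofs of [1], with constant factors absorbed into $\eta$. The algorithm description in [1] also places a damped inverse Fisher matrix inside the weights, whereas its Assumption 5.1 and its proofs use scalar weights and the exact NPG. We follow the latter.

### 4.2 Weight rules

Let $\tilde F$ be the Fisher matrix, and fix $\psi_1,\psi_2\ge0$, not both zero. Define
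$$G_{ij}=\nabla f_i^\top(\psi_1\tilde F+\psi_2I)^\dagger\nabla f_j,\qquad i,j\le m.$$
This includes the Euclidean and Fisher Gram matrices.

**Definition 4.1.** A *Gram rule* sets $\lambda_\tau=\phi(G)\in S_m$ at the current policy, where $\phi(tG)=\phi(G)$ for $t>0$. It is *adaptive* if it takes different values at two positive definite matrices at which it is continuous.

After normalizing the weights, MGDA, CAGrad with positive radius, Nash-MTL and two-objective PCGrad are adaptive Gram rules.

So is the conflict-averse rule CA-NPG of [1]. Absorb the preferences into the rewards. The dual of the CA-NPG problem then minimizes $(\theta+\psi_2\mathbf 1)^\top G(\theta+\psi_2\mathbf 1)$ over $\theta\in S_m$, and the normalized weights are $\lambda=(\theta+\psi_2\mathbf 1)/(1+m\psi_2)$.

For $m=2$, put $\mathbf e=(1,-1)^\top$ and $a=1/(1+2\psi_2)$. Then $\mathbf e^\top\lambda/a\in[-1,1]$, and
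$$\mathbf e^\top\lambda/a=\begin{cases}+1,&G_{11}<G_{12}<G_{22},\\-1,&G_{11}>G_{12}>G_{22}.\end{cases}\tag{1}$$
Indeed, in the first case $(Gy)_1<(Gy)_2$ for every nonzero $y\ge0$, so the minimizer is $\theta=(1,0)$. The second case is symmetric.

### 4.3 Tuning

Let $D\ge1$ be an upper bound on all $\log(1/\pi_0(\cdot|s))$, and put
$$\mathcal R_T=\frac D\eta+\frac{\eta T}{2(1-\gamma)^2}.$$
The pair $(\eta,\beta)$ is *admissible* if $2\mathcal R_T/T\le\beta\le1$. By the *original tuning* we mean an admissible choice with $\eta,\beta=\Theta(T^{-1/2})$, as in [1]. A tuning is *vanishing* if $\eta\to0$, $\beta\to0$ and $\eta T\to\infty$ as $T\to\infty$. Every admissible tuning with $\beta\to0$ is vanishing.

## 5 Theoretical Analysis

All proofs are in Appendix A. The first theorem holds however the weights $\lambda_\tau\in S_m$ are chosen.

**Theorem 5.1 (Slow weights suffice).** Under admissible tuning, $n\ge\beta T/6$ and
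$$\mathbb E\operatorname{Gap}(\pi_{\rm out})\le\beta+\frac{2V_n-\beta T/2}{n},\qquad V_n:=\sum_{\tau=1}^n\|\hat\lambda_\tau-\hat\lambda_n\|_1\le2\sum_{\tau=1}^n\tau\kappa_\tau.$$
If also $\beta\to0$, and either $\tau\kappa_\tau\to0$ or the rule is constant, then $\limsup_{T\to\infty}\mathbb E\operatorname{Gap}(\pi_{\rm out})\le0$.

**Theorem 5.2 (Faster weights fail for every adaptive rule).** Fix $\gamma$, $m\ge2$, an adaptive Gram rule, and a schedule with $\liminf\tau\kappa_\tau>0$. There is a strictly feasible instance with five states, at most $4m$ actions per state and $2m+2$ constraints, and there are $C,\varepsilon_0>0$, such that for all sufficiently small $\eta$ and $\beta$,
$$\operatorname{Gap}(\pi^{(\tau)})\ge\varepsilon_0\qquad\text{for every }\tau\ge C/\eta.$$
In particular, $\liminf_{T\to\infty}\mathbb E\operatorname{Gap}(\pi_{\rm out})\ge\varepsilon_0$ under every vanishing tuning.

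The instance does not depend on $T$, $\eta$ or $\beta$. Returning the last accepted iterate does not help.

The two theorems give the threshold. Suppose that $\tau(1-\alpha_\tau)$ has a limit in $[0,\infty]$. Under the original tuning, an adaptive Gram rule has expected gap at most $o(1)$ on every instance **if and only if that limit is zero**. Fixed linear scalarization needs no such condition.

**Theorem 5.3 (One constraint at the threshold).** Fix $\gamma$ and $c\in(0,1]$. Use the CA-NPG weights and $\kappa_\tau=c/\tau$. There is a strictly feasible instance with three states, two actions, two objectives and one constraint on which
$$\liminf_{T\to\infty}\mathbb E\operatorname{Gap}(\pi_{\rm out})>0$$
under every vanishing tuning.

With $c=(1-\gamma)/(2\sqrt6)$, this schedule meets the condition $\alpha_\tau\ge1-\frac{1-\gamma}{m\tau\sqrt{|\mathcal S||\mathcal A|}}$ of [1] with equality.

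For the rate, fix $\gamma$ and $A\ge3$, and take $D=\log A$. Let $\mathcal E$ be the supremum of
$$\max\Big\{\mathbb E\operatorname{Gap}(\pi_{\rm out}),\ \max_{j>m}\big(\mathbb Ef_j(\pi_{\rm out})-d_j\big)\Big\}$$
over two-objective instances with at most $A$ actions per state and uniform $\pi_0$. Here the worst instance may depend on $T$.

**Theorem 5.4 (Exact rate).** Use the CA-NPG weights and $\kappa_\tau=c\tau^{-q}$ with $0<c<1<q<2$. For every admissible $(\eta,\beta)$ with $\beta\le1/24$,
$$\mathcal E=\Theta\Big(\beta+(\beta T)^{-\frac{q-1}{2-q}}\Big),$$
with constants depending only on $c,q,\psi_1,\psi_2$. The lower bound uses two states and two constraints.

Substituting for $\beta$ gives the following orders of $\mathcal E$.

| Schedule | Original tuning | Best tuning allowed in Theorem 5.4 |
|---|---|---|
| $1<q<3/2$ | $T^{-(q-1)/(4-2q)}$ | $T^{-(q-1)}$ |
| $3/2\le q<2$ | $T^{-1/2}$ | $T^{-1/2}$ |

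For $1<q<3/2$ the weights converge, yet the rate $T^{-1/2}$ is lost.

## 6 The Three-State Example

The instance of Theorem 5.3 has three equally likely absorbing states $X,Y,Z$. Each has an idle action with zero reward and cost, and an active action with cost $1$. The cost limit is $1/2$. For a small $\delta>0$, the active rewards are
$$r_X=a\delta^2(\mathbf 1-\mathbf e/2),\qquad r_Y=\mathbf e,\qquad r_Z=a\delta(\mathbf 1+\delta\mathbf e).\tag{2}$$
The initial policy is uniform at $X$ and $Z$ and strongly favors the active action at $Y$.

We describe the cycle informally here and prove it in Appendix A.4.

1. While $Y$ is active, the constraint keeps $Z$ randomized. Then $Z$ controls the Gram matrix and moves the weights toward objective 2.
2. These weights switch $Y$ off and free part of the budget. Spending it at $X$ would improve both objectives, but earlier rectifications have made the logit at $X$ very negative.
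3. Eventually $Z$ is more nearly deterministic than $X$. Then $X$ controls the Gram matrix and moves the weights back.
4. The state $Y$ becomes active again before $X$ has recovered.

Each cycle is comparable in length to the whole preceding run, so a fixed fraction of the accepted iterates is dominated.

## 7 Conclusion

Under exact evaluation, weight momentum decides whether the guarantee of CR-MOPO extends to weak Pareto optimality. For every adaptive Gram rule, the threshold is $1-\alpha_\tau\asymp1/\tau$. For CA-NPG with power schedules, keeping the rate $T^{-1/2}$ requires $1-\alpha_\tau=O(\tau^{-3/2})$. The gaps in our fixed instances are small constants, which we have not optimized. We have not treated sampled evaluation, and we have not fully classified schedules with $\liminf\tau\kappa_\tau=0<\limsup\tau\kappa_\tau$.

## Appendix A Proof

### A.1 The upper bound

**Lemma A.1.** If $f_j(\pi)\le d_j-\zeta$ for all $j>m$, where $\zeta\ge0$, then
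$$\sum_{\tau=1}^n\hat\lambda_\tau^\top\big(\boldsymbol F(\pi)-\boldsymbol F(\pi^{(\tau-1)})\big)+(\beta+\zeta)(T-n)\le\mathcal R_T.$$

*Proof.* At each state the algorithm runs exponential weights. Its gain $Q_t(s,\cdot)$ at iteration $t$ is the action-value function of $\sum_i\hat\lambda_{\tau,i}r_i$ or of $-r_j$. For gains in an interval of length $H$, the regret of exponential weights is at most $D/\eta+\eta TH^2/8$ [17]. Taking $H=2/(1-\gamma)$ gives
$$\sum_t\langle Q_t(s,\cdot),\pi(\cdot|s)-\pi_t(\cdot|s)\rangle\le\mathcal R_T.$$
Average over the discounted state distribution of $\pi$. By the performance difference lemma [18], each summand becomes the normalized value of $\pi$ minus that of $\pi_t$ for the reward of that iteration. For a rectification, this difference is at least $\beta+\zeta$. ∎

**Proof of Theorem 5.1.** Each summand in Lemma A.1 is at least $-2$. Hence $\beta(T-n)-2n\le\beta T/2$, and $n\ge\beta T/6$.

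Let $\Phi(\lambda)=\max_{\pi\in\Pi_{\rm safe}}\lambda^\top\boldsymbol F(\pi)$, and let $\pi^*$ attain $\Phi(\hat\lambda_n)$. Since $\|\boldsymbol F\|_\infty\le1$,
$$\operatorname{Gap}(\pi^{(\tau-1)})\le\Phi(\hat\lambda_\tau)-\hat\lambda_\tau^\top\boldsymbol F(\pi^{(\tau-1)})\le2\|\hat\lambda_\tau-\hat\lambda_n\|_1+\hat\lambda_\tau^\top\big(\boldsymbol F(\pi^*)-\boldsymbol F(\pi^{(\tau-1)})\big).$$
Sum over $\tau$ and apply Lemma A.1. The bound on $V_n$ follows from $\|\hat\lambda_j-\hat\lambda_{j-1}\|_1\le2\kappa_j$.

If $\beta\to0$, then $n\ge D/(3\eta)\to\infty$. If $\tau\kappa_\tau\to0$, then $V_n/n\to0$. For a constant rule, $\hat\lambda_\tau$ is a fixed convergent sequence, so again $V_n/n\to0$. ∎

### A.2 Tools for the lower bounds

**Lemma A.2.** Suppose the problem is strictly feasible with margin $\zeta$. Then $n\ge(\zeta T-\mathcal R_T)/3$. Every policy that passes the safety test has gap at least $-2\beta/\zeta$.

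*Proof.* Lemma A.1 gives $\zeta(T-n)-2n\le\mathcal R_T$. For the second claim, mix the policy's occupancy measure with that of a strictly feasible policy, giving the latter weight $\beta/(\beta+\zeta)$. The result is safe, and each objective changes by at most $2\beta/\zeta$. ∎

On a fixed strictly feasible instance, every vanishing tuning therefore has $\eta n\to\infty$. For small $\eta$, continuing the run forever produces infinitely many accepted iterates. Sections A.3 and A.4 analyze this infinite run.

**Lemma A.3.** Fix a constraint. Let $M$ be $\eta$ times the number of its rectifications so far, and let $M_\tau$ be the value at $\pi^{(\tau)}$. Let $(S_\tau)$ be a sequence with $S_0=0$. Suppose that after exactly $\tau$ improvement steps, the constraint passes its test only if $S_\tau-M\le C$, and fails only if $S_\tau-M\ge-C$. Then
$$\Big|M_\tau-\max_{s\le\tau}S_s\Big|\le C+\eta.$$

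*Proof.* For $s\le\tau$ we have $M_\tau\ge M_s\ge S_s-C$. Conversely, either $M_\tau=0$, or its last increase started from a value at most $S_s+C$ for some $s\le\tau$. ∎

In all our constructions the states are absorbing and $\rho$ is uniform. Then $f_i$ is the average over states of the expected one-step reward. Up to a constant at each state, an improvement adds $\eta\sum_i\hat\lambda_{\tau,i}r_i$ to $w$, and a rectification subtracts $\eta r_j$.

Let $\mathsf R_s$ be the action-by-objective reward matrix at $s$. The Fisher block is $\tilde F_s=\rho(s)(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$, and the gradient block is $\tilde F_s\mathsf R_s$. Thus
$$G=\sum_s\mathsf R_s^\top\chi(\tilde F_s)\mathsf R_s,\qquad \chi(t)=\frac{t^2}{\psi_1t+\psi_2},\quad\chi(0)=0.\tag{3}$$
This is continuous in the rewards and the policy, including at the boundary of the simplex.

A *binary state* has an idle action, with zero rewards and costs, and an active action. Unspecified costs are zero. Its *logit* $l$ is the active parameter minus the idle parameter. If the active action has reward vector $r$ and probability $y$, the state contributes $\chi(2\rho(s)y(1-y))\,rr^\top$ to $G$. Since $\chi(t)/t$ is nondecreasing, two binary states with $|l'|\ge|l|$ satisfy
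$$\frac{\text{coefficient at logit }l'}{\text{coefficient at logit }l}\le4\exp(|l|-|l'|).\tag{4}$$

### A.3 Proof of Theorem 5.2

We first analyze a scalar feedback system and then realize it in an MDP. Given $\mu,W_0>0$ and a sequence $h_\tau$, define
$$U_\tau=\sum_{j=1}^\tau h_j,\qquad P_\tau^\pm=\max_{0\le s\le\tau}(\mu s\pm U_s),\qquad b_\tau^\pm=P^\pm_\tau-(\mu\tau\pm U_\tau),$$
$$W_\tau=W_0+U_\tau-2P_\tau^++2P_\tau^-.$$

**Lemma A.4.** For $c\in(0,1]$ and $B\ge2$ there are $\mu,\delta\in(0,1)$ and $J,J'>0$ such that the following holds for all large $L$, with $W_0=JL$. Suppose that:

- $|h_\tau|\le B-1$ and $h_\tau=h_{\tau-1}+\kappa_\tau(g_\tau-h_{\tau-1})$;
- $\kappa_\tau\in[0,1]$, and $\kappa_\tau\ge c/\tau$ for $\tau\ge L$;
- $g_{\tau+1}\ge1/2$ when $W_\tau\ge L$, and $g_{\tau+1}\le-1/2$ when $W_\tau\le-L$.

Then $\max(b_\tau^+,b_\tau^-)\ge L$ and $\min(P_\tau^+,P_\tau^-)\ge\delta\tau$ for all $\tau\ge J'L$.

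*Proof.* Set
$$\theta=\frac c{2000},\quad\mu=\frac\theta{10},\quad\ell=\Big\lceil\frac{2L}\mu\Big\rceil,\quad s_0=\Big\lceil\frac{B\ell}\theta\Big\rceil,\quad J=\frac{16B^2}{\mu\theta}.$$
Then $L+5Bs_0\le W_0\le8Bs_0$. Write $b_\tau=b_\tau^++b_\tau^-=P_\tau^++P_\tau^--2\mu\tau$.

*Step 1: if $\tau\ge s_0$ and $g_j\le-1/2$ for all $j\in(3\tau/4,\tau]$, then $b_\tau\ge\theta\tau$.*

On this interval, $\max(h_j,-1/4)$ falls by at least $c/(4\tau)$ per step until it reaches $-1/4$, where it stays. Divide the last $3\lfloor\tau/12\rfloor$ steps into three equal blocks, each of length at least $\tau/13$. If $h\ge c/104$ at the end of the first block, this holds throughout that block. Otherwise $h\le-c/104$ throughout the third block. Either way, $U$ changes by at least $c\tau/1352$ within a block. Hence $b_\tau\ge c\tau/1352-2\mu\tau\ge\theta\tau$. By symmetry, the same conclusion holds if $g_j\ge1/2$ on the interval.

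Call $s\ge s_0$ a *top* if $b_s^+=0$, $W_s\le L$ and $b_s\ge\theta s$. Call it a *bottom* if $b_s^-=0$, $W_s\ge-L$ and $b_s\ge\theta s$.

*Step 2: each top $s$ is followed by a bottom $s'\le Rs$, where $R=R(B,c)$, and $b_\tau\ge\theta\tau/2$ on $[s,s']$.*

Let $\Delta$ denote the change from time $s$ to time $\tau$. Since $b_s^+=0$,
$$W_\tau=W_s-\Delta P^+-b_\tau^+-\mu(\tau-s)+2\Delta P^-.\tag{5}$$
Since $b_s^-\ge B\ell$, the maximum $P^-$ is constant on $[s,s+\ell]$. So $W_{s+\ell}\le-L$. Let $s'$ be the first later time with $W_{s'}>-L$. Then $g_j\le-1/2$ for $s+\ell<j\le s'$.

On these steps, the positive part of $h_j+1/2$ is multiplied by at most $1-c/j$. Thus $h_j\le-1/4$ for $R_1s\le j\le s'$, with an integer $R_1=R_1(B,c)$. In that range, $P^+_j\le BR_1s$ and $U_j\le BR_1s-(j-R_1s)/4$. Since $P_j^-\ge-U_j$ and $|W_0|\le8Bs$, we have $W_j\ge-8Bs-U_j-2P_j^+$. This forces $s'\le Rs$ for some $R=R(B,c)$.

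By (5), $P^-$ increases at some step $j\in(s+\ell,s']$. There $b_j^-=0$ and $h_j<\mu$. The inequality $h<\mu$ persists through $s'$, so $b_{s'}^-=0$.

Let $\tau\in[s,s']$. If $\tau\ge3s/2$, then $3\tau/4\ge s+\ell$, and Step 1 gives $b_\tau\ge\theta\tau$. Otherwise $b_\tau\ge b_s-\mu s\ge\theta\tau/2$.

It remains to show $b_{s'}\ge\theta s'$ when $s'<3s/2$. At $\tau=s'$, (5) gives $2\Delta P^-\ge b_{s'}-2L$. Also $b_{s'}\ge b_s+\Delta P^--\mu s$. Using $2L\le\mu s$,
$$b_{s'}\ge2b_s-2\mu s-2L\ge1.7\,\theta s\ge\theta s'.$$
So $s'$ is a bottom. This step used $W_0$ only through $|W_0|\le8Bs$. By symmetry, each bottom is followed by a top with the same bounds.

*Step 3: the first top.* Let $s_1$ be the first time with $W_{s_1}<L$. Since $W$ changes by at most $5B$ per step, $s_1\ge s_0$. Up to that time $g_j\ge1/2$, so the duration estimate of Step 2, applied from time $s_0$, gives $s_1\le Rs_0$. The identity
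$$W_\tau=W_0+P^-_\tau+b^-_\tau+\mu\tau-2P^+_\tau$$
shows that $P^+$ increases by time $s_1$. As in Step 2, this implies $b_{s_1}^+=0$. Step 1 gives $b_{s_1}\ge\theta s_1$, so $s_1$ is a top.

*Step 4: conclusion.* We now have $b_\tau\ge\theta\tau/2$ for all $\tau\ge s_1$. At a top, $2P_s^+=W_0+U_s+2P^-_s-W_s\ge\mu s-L$. At a bottom, similarly, $2P_s^-\ge\mu s-L-W_0$. Both bounds are at least $\mu s/2$ once $s\ge4W_0/\mu$. For $\tau\ge R^2s_1$, the interval $[\tau/R^2,\tau]$ contains a top and a bottom. The lemma follows with $\delta=\mu/(4R^2)$ and $J'$ large. ∎

**The instance.** Choose $c\in(0,1]$ with $\kappa_\tau\ge c/\tau$ for all large $\tau$. Let $G^+,G^-$ be as in Definition 4.1. Distinct points of $S_m$ are linearly independent, so there is a vector $u$ with $u^\top\phi(G^\pm)=\pm1$. Put $B=\|u\|_\infty+1$, and take $\mu,\delta,J,J'$ from Lemma A.4. After rescaling, write $G^\pm=\sum_{j=1}^mv_j^\pm(v_j^\pm)^\top$ with $\|v_j^\pm\|_\infty\le1/2$.

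The states are $X,Y_+,Y_-,Z_+,Z_-$. There are two *budget* costs $C_+,C_-$, each with limit $1/6$, and $2m$ *anchor* costs, each with limit $\nu/3$. The constants $\nu,\epsilon,L_0$ are fixed below.

- State $X$ has actions $(x,j,\varsigma)\in\{\pm1\}\times[m]\times\{\pm1\}$. The reward is $\varsigma v_j^x+x\epsilon u/40$. The anchor costs are the coordinates of $\varsigma v_j^x$ and their negatives. The budget costs are $C_\pm=\pm x/20$. The initial parameter is $xJ(L_0+1)$.
- State $Y_\pm$ is binary, with active reward $\epsilon(\mu\mathbf 1\pm u)$, cost $C_\pm=1$ and initial logit zero.
- State $Z_\pm$ is binary, with active reward $\epsilon\delta\mathbf 1/20$, cost $C_\pm=1/20$ and initial logit zero.

Playing uniformly at $X$ and idling elsewhere gives margin $\zeta=\min(\nu/3,1/6)$. Assume $\eta\le1$ and $\beta\le\min(\nu/3,1/20)$.

**The Gram matrix at accepted iterates.** Up to a common constant, the parameters at $X$ always have the form $\varsigma\,\omega^\top v_j^x+x\Omega$, with $\omega\in\mathbb R^m$ and $\Omega\in\mathbb R$. At an accepted iterate, the mean $\bar v$ of $\varsigma v_j^x$ under the policy at $X$ satisfies $\|\bar v\|_\infty\le2\nu$.

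Positive definiteness gives $t_0>0$ with $\max_j|\omega^\top v_j^x|\ge t_0\|\omega\|_1$ for both $x$. Conditional on $x$, and writing $t_j=\omega^\top v_j^x$ for $j\in[m]$, the mean of $\varsigma\,\omega^\top v_j^x$ is
$$\frac{\sum_jt_j\sinh t_j}{\sum_j\cosh t_j}\ge\frac{t_0\|\omega\|_1}{m}\tanh(t_0\|\omega\|_1).$$
Since $\omega^\top\bar v\le2\nu\|\omega\|_1$, we get $\tanh(t_0\|\omega\|_1)\le2m\nu/t_0$. Thus $\omega$ is uniformly small when $\nu$ is small.

If $\epsilon=0$ and the policy at $X$ is uniform on the actions with a given $x$, then (3) gives $G=2\chi(1/(6m))\,G^x$. The other four states contribute $O(\epsilon^2)$ uniformly. By continuity and scale invariance, we can fix $\nu>0$, $\epsilon\in(0,1/B]$ and $L_0>0$ so that at every accepted iterate
$$\pm\Omega\ge L_0\quad\Longrightarrow\quad\pm u^\top\phi(G)\ge1/2.\tag{6}$$

**Reduction to Lemma A.4.** Put $h_\tau=u^\top\hat\lambda_\tau$ and $g_\tau=u^\top\lambda_\tau$. Let $M^\pm$ be $\eta$ times the number of rectifications of $C_\pm$. Let $y_\pm,z_\pm$ be the active probabilities at $Y_\pm,Z_\pm$, and let $\bar x$ be the mean of $x$ at $X$. The test for $C_\pm$ is
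$$y_\pm+(z_\pm\pm\bar x)/20\le1/2+3\beta.$$
Passing requires $y_\pm\le0.7$, and failing requires $y_\pm>0.4$. The logit at $Y_\pm$ is $\eta\epsilon(\mu\tau\pm U_\tau)-M^\pm$. Lemma A.3 with $C=1$ gives
$$|M_\tau^\pm-\eta\epsilon P_\tau^\pm|\le2.\tag{7}$$

Set $L=40(L_0+1)/(\eta\epsilon)$ and $W_0=JL$. At $\pi^{(\tau)}$,
$$\Omega=J(L_0+1)+\tfrac1{40}\big(\eta\epsilon U_\tau-2M_\tau^++2M_\tau^-\big),$$
which is within $1/5$ of $\eta\epsilon W_\tau/40$. By (6), the hypotheses of Lemma A.4 hold for small $\eta$.

**The gap.** Let $\tau\ge J'L$. Then $b_\tau^+\ge L$ or $b_\tau^-\ge L$. The cases are symmetric, so take the first. By (7), the logit at $Y_+$ is at most $2-\eta\epsilon L\le-38$. Since $P^+_\tau\ge\delta\tau$, the logit at $Z_+$ is $(\eta\epsilon\delta\tau-M^+_\tau)/20\le0.1$, so $z_+\le0.53$.

Raise $z_+$ to $1$. The cost $C_+$ stays below its limit, no other cost changes, and every objective gains at least $\epsilon\delta/130$. Lemma A.2, applied to the modified policy, gives
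$$\operatorname{Gap}(\pi^{(\tau)})\ge\epsilon\delta/130-2\beta/\zeta.$$
This proves the first claim with $\varepsilon_0=\epsilon\delta/260$. The second follows from $\eta n\to\infty$. ∎

### A.4 Proof of Theorem 5.3

Use the instance (2), which has margin $1/2$. Set
$$R=7\lceil2\cdot4^{1/c}\rceil,\qquad\theta_1=\frac c{80R},\qquad\theta_2=\frac{\theta_1^2}{40R},\qquad\delta=\frac{\theta_2^2}{100}.$$
The initial logit at $Y$ is $2aL$, for a large constant $L$ fixed below. Assume that $\beta\le1/20$ and that $\eta$ is small. Define
$$g_\tau=\mathbf e^\top\lambda_\tau/a,\qquad h_\tau=\mathbf e^\top\hat\lambda_\tau/a,\qquad U_\tau=\frac{2L}\eta+\sum_{j=1}^\tau h_j,\qquad P_\tau=\max_{0\le s\le\tau}\min(U_s,\delta s).$$
Then $|h_\tau|\le1$, $|h_\tau-h_{\tau-1}|\le2c/\tau$ and $0\le P_\tau\le\delta\tau$. Also $|U_\tau|\le3\tau$ for $\tau\ge L/\eta$.

*Step 1: the logits.* The logit at state $i$ is $\eta aS_i-M$, where $M$ is as in Lemma A.3 and
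$$0\le S_X\le2\delta^2\tau,\qquad S_Y=U_\tau,\qquad|S_Z-\delta\tau|\le\delta^2\tau.$$
The test asks whether the three active probabilities sum to at most $3/2+3\beta$. It fails if the median logit exceeds $2$, and passes if the median logit is below $-2$.

The median of the $S_i$ is $\max(S_X,\min(S_Y,S_Z))$. It starts at zero, and its running maximum is within $2\delta^2\tau$ of $P_\tau$. Take $L\ge3/(a\delta^2)$. By Lemma A.3, for $\tau\ge L/\eta$ the logits of $\pi^{(\tau)}$ at $X,Y,Z$, divided by $\eta a$, are within $5\delta^2\tau$ of
$$-P_\tau,\qquad U_\tau-P_\tau,\qquad\delta\tau-P_\tau.\tag{8}$$

*Step 2: the weights.* Suppose that $\tau\ge L/\eta$ and $|U_\tau|\ge3\delta\tau$. If $P_\tau\ge0.51\delta\tau$, then by (8) the state $Z$ has the smallest absolute logit, by a margin of at least $a\delta L/100$. If $P_\tau\le0.49\delta\tau$, the same is true of $X$.

By (4), for large $L$ a positive multiple of $G$ is then as close as we wish to $r_Zr_Z^\top$ or $r_Xr_X^\top$, respectively. Fix $L$ large enough that (1) yields
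$$g_{\tau+1}=\begin{cases}-1,&P_\tau\ge0.51\delta\tau,\\+1,&P_\tau\le0.49\delta\tau,\end{cases}\qquad\text{whenever }|U_\tau|\ge3\delta\tau.\tag{9}$$
In particular, $g_{\tau+1}=-1$ whenever $U_\tau\ge3\delta\tau$.

*Step 3: two estimates.* Both hold for $s\ge L/\eta$, and both also hold with all signs reversed. Since $\eta$ is small, $s$ is large enough to absorb rounding.

(a) *Let $\theta\in[\theta_2,1]$, $|U_s|\le3\delta s$ and $h_s\le-\theta$. At $s^\circ=\lfloor(1+\theta/4)s\rfloor$ we have $h_{s^\circ}\le-\theta/2$ and $U_{s^\circ}\le-\theta^2s^\circ/20\le-3\delta s^\circ$.*

Indeed, $h$ changes by at most $\theta/2$ on $[s,s^\circ]$. Hence $U_{s^\circ}\le3\delta s-\frac\theta2(\theta s/4-1)\le-\theta^2s/16$.

(b) *Let $U_s\le-bs$ with $b\ge6\delta R$. Let $s'$ be the first later time with $U_{s'}>-3\delta s'$, and suppose $g_j=1$ for $s<j\le s'$. Then $s'\le Rs$, $U_{s'}\le-2\delta s'$ and $h_{s'}\ge b/(2R)$.*

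Indeed, $1-h_j\le2((s+1)/(j+1))^c\le1/2$ for $Rs/7\le j\le s'$. Since $U_{Rs/7}\ge-3Rs/7$, we get $s'\le Rs$. The bound on $U_{s'}$ follows from $|h|\le1$. Finally, $h$ is nondecreasing on $[s,s']$, so
$$h_{s'}\ge\frac{U_{s'}-U_s}{s'-s}\ge\frac{b-3\delta R}R\ge\frac b{2R}.$$

*Step 4: the cycle.* Call $s\ge L/\eta$ a *crossing* if $2\delta s\le U_s\le3\delta s$ and $h_s\le-\theta_2$. At $s=\lceil L/\eta\rceil$ we have $U_s\ge s/2$. So (9) and the reversed form of (b) produce a crossing by time $O(1/\eta)$.

Let $s$ be any crossing, and apply (a) with $\theta=\theta_2$. Then $s^\circ\le1.001s$. For as long as $U$ stays negative after $s^\circ$,
$$\delta s\le P_\tau\le1.001\,\delta s.\tag{10}$$
By (9), (10) and induction, for $s^\circ\le\tau\le1.95s$,
$$U_\tau\le-3\delta\tau,\qquad h_\tau\le-\theta_2/2,\qquad P_\tau\ge0.51\delta\tau,\qquad g_{\tau+1}=-1.\tag{11}$$
For $1.5s\le\tau\le1.95s$ it follows that
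$$1+h_\tau\le\exp\Big(-c\sum_{s^\circ<j\le\tau}1/j\Big)\le\exp(-c/3),$$
so $h_\tau\le-c/4$. From time $\lfloor1.95s\rfloor$ to $s_1=\lceil2.05s\rceil$, the value of $h$ changes by at most $c/8$. Therefore $h\le-c/8$ on $[1.5s,s_1]$, $U$ stays negative, and $U_{s_1}\le-cs_1/40$.

From $s_1$ on, (9) and (10) give $g_{\tau+1}=1$ for as long as $U_\tau\le-3\delta\tau$. Three applications of Step 3 complete the cycle.

- By (b), there is $s_2\le Rs_1$ with $|U_{s_2}|\le3\delta s_2$ and $h_{s_2}\ge\theta_1$.
- By the reversed form of (a), there is $s_3\in[s_2,1.25s_2]$ with $U_{s_3}\ge\theta_1^2s_3/20$.
- By (9) and the reversed form of (b), there is a crossing $s'\in(s_3,Rs_3]$.

Thus every crossing $s$ is followed by a crossing $s'\in[2s,3R^2s]$.

*Step 5: the gap.* Let $s$ be a crossing and let $\tau\in[1.5s,1.95s]$. By (8) and (11), the logits at $X$ and $Y$ are at most $-a\delta L/2\le-2$. Both active probabilities are therefore at most $1/8$. Raising the active probability at $X$ by $1/4$ gives a safe policy and improves both objectives by at least $a\delta^2/24$.

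For large $T$, take the last crossing with $2s\le n$. It exists because $\eta n\to\infty$, and it satisfies $s>n/(6R^2)$. Hence at least a fraction $1/(15R^2)$ of the accepted iterates have gap at least $a\delta^2/24$. Lemma A.2 bounds the remaining gaps, giving
$$\mathbb E\operatorname{Gap}(\pi_{\rm out})\ge\frac{a\delta^2}{360R^2}-4\beta.\qquad∎$$

### A.5 Proof of Theorem 5.4

**Upper bound.** Accepted iterates violate each constraint by at most $\beta$. In Theorem 5.1, $V_n\le2cn^{2-q}/(2-q)$. The term $(2V_n-\beta T/2)/n$ is positive only if $n^{2-q}=\Omega(\beta T)$. In that case it is $O(n^{1-q})=O((\beta T)^{-(q-1)/(2-q)})$.

**The instances.** Admissibility and $\beta\le1/24$ imply $\eta\le\beta$, $\eta\beta T\ge2$ and $T\ge1000$. Define
$$h_\tau=1-\prod_{j\le\tau}(1-cj^{-q}),\qquad c'=\frac c4\prod_{j\ge1}(1-cj^{-q})>0.$$
Then $h_\tau-h_{\tau-1}\ge4c'\tau^{-q}$. For an even integer $k$, put $\Delta=c'k^{1-q}$. It follows that
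$$h_k-h_\tau\ge\Delta\quad(\tau\le k/2),\qquad h_k-h_\tau\le-\Delta\quad(\tau\ge2k).\tag{12}$$

Given $\sigma\in[12\beta,1]$ and a small constant $\epsilon\le a/2$, use two states.

- State $Z$ is binary. Its active action has reward $(1/2,1)$ and first cost $\sigma$. The first limit is $\sigma/4$.
- State $Y$ has an idle action and two actions with second cost $1$. Their rewards are $\epsilon(h_k\mathbf 1-\mathbf e/a)$ and $\epsilon\Delta\mathbf 1/288$. The second limit is $1/3$.

The margin is $\sigma/4$. Writing $z,y_1,y_2$ for the non-idle probabilities, the tests are
$$z\le\tfrac12+2\beta/\sigma,\qquad y_1+y_2\le\tfrac23+2\beta.$$
The right-hand sides are at most $2/3$ and $3/4$. At accepted iterates, the logit at $Z$ thus lies in $[-1,1]$, and the two logits at $Y$, measured against the idle action, are at most $2$.

State $Y$ contributes $O(\epsilon^2)$ to $G$. So for some $\epsilon$ depending only on $\psi_1,\psi_2$, every accepted iterate has $G_{11}<G_{12}<G_{22}$. By (1), $\mathbf e^\top\hat\lambda_\tau/a=h_\tau$ exactly.

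A constraint is rectified only when a corresponding logit is positive, and an improvement raises each logit by at most $\eta$. The two constraints are therefore rectified at most $n/\sigma+1$ and $n+1$ times. Hence $T\le3n/\sigma+2$. At the last accepted iterate, the logit at $Z$ gives $\eta((n-1)/2-\sigma T)\le1$. Together,
$$\sigma T/4\le n\le2\sigma T+\beta T+1.\tag{13}$$

**The term $\beta$.** Take $\sigma=1$ and $k=2$. The first test has a logit threshold of at most $9\beta$. Each improvement raises the logit at $Z$ by at least $\eta/2$. So it first exceeds the threshold after at most $18\beta/\eta+1\le T/64+1\le n/2$ improvements. Before then, the violation is nonnegative. Afterward, the logit never falls more than $\eta$ below the threshold, so the violation is at least $\beta-\eta/8$. Thus $\mathcal E\ge\beta/3$.

**The second term.** Let $k$ be the least even integer with $k^{2-q}\ge C\beta T$, for a large constant $C\ge1$. Then $k\ge\beta T$ and
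$$\Delta=\Theta(\beta T/k)=\Theta\big((\beta T)^{-(q-1)/(2-q)}\big).$$
If $24k>T$, then $\Delta=O(\beta)$ and the preceding bound suffices. Otherwise take $\sigma=24k/T$. By (13), $6k\le n\le72k$.

Put $\Gamma=\eta\epsilon k\Delta\ge2\epsilon c'C$, and choose $C$ so that $\Gamma\ge16$. Let $M_\tau$ refer to the second constraint. The logits at $Y$ are
$$l_1=\eta\epsilon\sum_{j=1}^\tau(h_k-h_j)-M_\tau,\qquad l_2=\frac{\eta\epsilon\Delta\tau}{288}-M_\tau.$$
At $\tau=k$ we have $l_1\le2$, so (12) gives $M_k\ge\Gamma/2-2$. For $3k\le\tau<n$, (12) and the monotonicity of $M_\tau$ give $l_1\le2-\Gamma$ and $l_2\le2-\Gamma/4$. Hence $y_1+y_2\le2\exp(-2)<1/3$.

At such an iterate, move probability $1/3$ from the idle action at $Y$ to the second costly action. The policy still passes both tests, and each objective gains $\epsilon\Delta/1728$. These iterates form at least half of all accepted iterates. By Lemma A.2,
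$$\mathbb E\operatorname{Gap}(\pi_{\rm out})\ge\frac{\epsilon\Delta}{3456}-\frac{8\beta}\sigma=\frac{\epsilon\Delta}{3456}-\frac{\beta T}{3k}\ge\Delta\Big(\frac\epsilon{3456}-\frac1{3c'C}\Big).$$
For large $C$ this is $\Omega(\Delta)$, which completes the proof. ∎
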